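# Measuring Cross-Sectional Dependence under Arbitrary Stationary Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M=N^{\alpha+o(1)}$ of the $N$ units in a panel of length $T$ are exposed to latent stationary ergodic shocks, through a fixed but unknown and possibly nonlinear law. Given the shocks, the units are weakly dependent. Each unexposed unit may be any strictly stationary series, without moments, mixing or ergodicity. Comparing the cross-section with its own lag gives a finite-sample lower confidence bound for $M$. Asymptotically, the bound captures the exposed units whose information rate $I>0$ about the shocks satisfies $TI>(1-2\alpha)\log N$. If the shocks are driven by i.i.d. innovations and the exposure is nondegenerate, it is ratio-consistent for every $\alpha\in(0,1]$ once $T/\log N\to\infty$. For information-stable exposures, no bound valid over all stationary panels has a better worst-case threshold. For ergodic exposures and conditionally independent units, the barrier at $\alpha=1/2$ survives at every panel length if and only if the exposure is periodic. In a linear model with continuous loadings and linear-process factors having four moments, a related method estimates the number of factors and all their exponents.

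## 1 Introduction

Rejecting cross-sectional independence in a large panel does not reveal how many units move together. Bailey, Kapetanios and Pesaran (2016) proposed measuring this by an exponent $\alpha$, where $N^\alpha$ of the $N$ units load on common factors. Their estimator uses the variance of the cross-sectional average and requires $\alpha>1/2$.

Gao, Pan, Yang and Zhang (2019), hereafter GPYZ, went below $1/2$ by assuming that the factors are more persistent than the errors. Up to logarithms, their conditions ask that the error autocovariance at the chosen lag be $o(N^{2\alpha-1})$ and that $T\gg N^{2-4\alpha}$. Their estimators use either a known scale constant or an ordering that puts the loaded units first. They leave the number of factors as an open problem.

Later work on the strength and number of weak factors includes Bailey, Kapetanios and Pesaran (2021), Freyaldenhoven (2022), Uematsu and Yamagata (2023) and Chen and Lam (2024). Bai and Ng (2023) and Choi and Yuan (2024) give the corresponding theory for principal components. These papers assume a linear model and restrict the errors through moments, weak serial dependence or a spectral-norm bound.

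This paper asks what the time dimension identifies when the errors are merely stationary. Independent units can then look alike throughout the sample, as Yule (1926) observed. For instance, let each unit be an independently and uniformly phased copy of one sequence of period $p$. The panel contains groups of about $N/p$ identical series, so correlations and eigenvalues suggest strong dependence where there is none.

Such a spurious group, however, has a companion of about the same size whose path is shifted by one period. A group created by a common shock need not have one. We turn this asymmetry into an estimator, with four results.

1. We obtain a finite-sample lower confidence bound $\widehat M$ for the number $M$ of exposed units. It needs stationarity and weak cross-sectional dependence of the other units. For shocks driven by i.i.d. innovations and any fixed nondegenerate exposure law, $\widehat M/M\to1$ whenever $T/\log N\to\infty$. The ordering, link function and number of shocks are unknown (Theorems 1 and 2, Proposition 1).

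2. For $\alpha<1/2$, the panel length needed to count a unit with information rate $I>0$ is
$$T\sim\frac{1-2\alpha}{I}\,\log N .$$
For each information-stable exposure law, this is optimal, in the worst case over the unexposed units, among bounds valid for all stationary panels (Theorem 3). In the Gaussian model with white errors on the exposed units, persistence of the factor *lengthens* the required panel.

3. For ergodic exposures and conditionally independent units, exponents below $1/2$ can be recovered from sufficiently long panels if and only if the exposure is not periodic. The procedure here is tuned to the exposure law (Theorem 4).

4. In the linear model of Assumption 4, with $T/\log N\to\infty$, we estimate the number of factors and every exponent under arbitrary stationary serial dependence (Theorem 5).

Several ingredients are borrowed. Harris (2020) tests independence of two series by time shifts. Stationarity is an identifying assumption in Chernozhukov et al. (2013) and Khan and Tamer (2026). Meinshausen and Rice (2006) bound a number of signals from below, and Michel, Näf and Meinshausen (2020) bound total variation using classifiers. The product in our statistic is a betting martingale (Waudby-Smith and Ramdas, 2024). The proofs adapt the threshold decoder of Shannon (1957), the truncation of Han and Verdú (1993) and the mixture bound of Ingster (1997). For *detecting* a correlated group in i.i.d. Gaussian data, Arias-Castro, Bubeck and Lugosi (2015) already found a transition at $T\asymp\log N$.

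Section 2 gives the model, Section 3 the estimators and results, and Section 4 examples. Section 5 concludes. Appendix A proves the main results, using lemmas stated in Appendix B and proved in Appendix C.

## 2 The model

We observe real variables $x_{it}$ for $i\le N$ and $1\le t\le T$. Write $x_{i,a:b}=(x_{ia},\dots,x_{ib})$ and let $S$ be the time shift, $(Sx)_t=x_{t+1}$. The common shocks $F=(F_t)_{t\in\mathbb Z}$ form an unobserved stationary ergodic process in a Polish space. Stationarity always means strict stationarity, and limits are taken as $N\to\infty$.

**Assumption 1.** There is a known $D\ge1$, with $D=N^{o(1)}$, such that for almost every $F$ and all measurable $h_i:\mathbb R^T\to[0,\infty)$,
$$E\Big[\prod_i h_i(x_{i,1:T})^{1/D}\,\Big|\,F\Big]\le\prod_i E\big[h_i(x_{i,1:T})\mid F\big]^{1/D}.\tag{2.1}$$

**Assumption 2.** There is an unknown set $\mathcal E$ of $M$ units, with $\log M/\log N\to\alpha\in(0,1]$. For each $i\in\mathcal E$, the pair $(x_i,F)$ has the law $\nu$ of a fixed jointly stationary pair $(X,F)$.

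**Assumption 3.** For each $i\notin\mathcal E$ there is a nonrandom stationary law $Q_i$, which may depend on $N$. Let $d_i$ be the total variation distance between the law of $x_{i,1:T}$ given $F$ and the corresponding marginal of $Q_i$. Then $\sum_{i\notin\mathcal E}Ed_i=o(M)$.

We comment on these in turn.

1. *Assumption 1* is weak cross-sectional dependence given the shocks. It holds with $D=1$ under conditional independence. It holds for a conditional dependency graph of degree less than an integer $D$, by colouring and Hölder's inequality (Janson, 2004).

   It also holds when $x_i$ is a function of $F$, an independent random loading and a Gaussian error path independent of both, provided the error covariance is at most $D$ times its block-diagonal part (Chen, Dafnis and Paouris, 2015, Theorem 1). For Gaussian errors with the separable covariance of GPYZ, $D$ is therefore the largest eigenvalue of the cross-sectional correlation matrix, whatever the serial dependence. Any larger $D$ is also valid.

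2. *Assumption 2* allows $x_{it}=G(v_i,S^tF,S^tu_i)$ for any measurable $G$, i.i.d. characteristics $v_i$ and identically distributed stationary errors $u_i$. This covers lagged loadings, common volatility and discrete outcomes.

3. *Assumption 3* holds with $d_i=0$ when $x_i$ is stationary and independent of $F$. It also admits small loadings $\beta_i$ on a finite-variance factor. With Gaussian errors whose spectral densities are uniformly bounded below, $Ed_i\le C\sqrt T\|\beta_i\|$.

The strength of exposure is measured by information. Let $[x]_q$ be $x$ rounded down to a multiple of $2^{-q}$ and clipped to $[-q,q]$. With $Z_t=[X_t]_q$, define
$$\iota_t^q=\log\frac{P(Z_{1:t}\mid F)}{P(Z_{1:t})},\qquad I_q=\lim_{t\to\infty}\frac{\iota^q_t}{t},\qquad I=\sup_q I_q ,\tag{2.2}$$
where the probabilities are evaluated at the realized string. The limit exists in $L^1$ by Lemma 2. We call $I\in[0,\infty]$ the *information rate*. It is constant if $\nu$ is ergodic. In general it is random, since it depends on the unit's loading.

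The next assumption replaces Assumptions 1–3 in Theorem 5 only.

**Assumption 4.** We have $x_{it}=\beta_i'f_t+u_{it}$, with $f_t\in\mathbb R^r$ and $r$ fixed. The factors, loadings and errors are mutually independent, and:

(a) $f_t=\sum_jB_j\zeta_{t-j}$, where $\sum_j\|B_j\|<\infty$ and the $\zeta_t$ are i.i.d. and centred with finite fourth moments. The matrix $\Sigma=\operatorname{Var}(f_t)$ is nonsingular.

(b) There are sets $\mathcal E_1,\dots,\mathcal E_r$ of sizes $M_1\ge\dots\ge M_r$, with $\log M_k/\log N\to\alpha_k>0$. The loadings $\{\beta_{ik}:i\in\mathcal E_k,\ k\le r\}$ are i.i.d. from a fixed nonatomic law. The others are nonrandom, with $\sum_{i\notin\mathcal E_k}|\beta_{ik}|=O(1)$.

(c) Each $u_i$ is stationary, and the error paths satisfy (2.1) without conditioning, for a known $D=N^{o(1)}$. The moments $Eu_{it}^2$ are uniformly bounded over $i\in\bigcup_k\mathcal E_k$.

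Lagged factors can be stacked into $f_t$, as in GPYZ. The loadings may have mean zero.

## 3 The estimation method

### 3.1 The estimator $\widehat M$

For positive integers $n,k,q$, split $y\in\mathbb R^{nk}$ into consecutive blocks $y^{(1)},\dots,y^{(n)}$ of length $k$. Let $\mathcal A_{nkq}$ consist of the sets
$$A=\Big\{y:\ \sum_{j=1}^n g_j\big([y^{(j)}]_q\big)\ge0\Big\},$$
where the $g_j$ are arbitrary real functions. If a quantized block has $K$ possible values, these sets are halfspaces in dimension $nK$ restricted to $K^n$ points. Sauer's lemma gives
$$\log|\mathcal A_{nkq}|\le nK\log(K^n+1)\le C_{k,q}\,n^2.\tag{3.1}$$

A *rule* consists of a set $A\in\mathcal A_{nkq}$, a lag $\tau\ge1$ with $nk+\tau\le T$, and a number $\lambda=2^{-a}$ with integer $a\ge1$. Its cost is
$$\ell=\log|\mathcal A_{nkq}|+n+k+q+\tau+a,$$
so that $\sum e^{-\ell}\le(e-1)^{-5}<1/2$ over all rules. A rule compares each unit with its own lag through
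$$\xi_i=1\{x_{i,1:nk}\in A\}-1\{x_{i,\tau+1:\tau+nk}\in A\}.\tag{3.2}$$
We define
$$\widehat M=\sup_{\text{rules}}\ \frac1\lambda\Big[\sum_{i=1}^N\log(1+\lambda\xi_i)-D(\ell+\log N)\Big]_+,\qquad \widehat\alpha=\frac{\log\max(1,\widehat M)}{\log N}.\tag{3.3}$$
For small $\lambda$, this is approximately a penalized total variation distance between the cross-section of paths and its lag.

### 3.2 The estimators $\widehat M_j$ and $\widehat r$ in the linear model

Put $L=\lfloor\min(T,\log^2N)/2\rfloor$, $\eta=(\log N/L)^{1/8}$ and $x_i^\tau=x_{i,\tau+1:\tau+L}$ for $0\le\tau\le L$. For a unit vector $w\in\mathbb R^L$, let
$$N_\tau(w,z)=\#\Big\{i:|w'x_i^\tau|>z\sqrt{L+\|x_i^\tau\|^2}\Big\},$$
$$s(w)=N_0(w,3\eta)-2\operatorname*{median}_{1\le\tau\le L}N_\tau(w,\eta).$$
In analogy with the Courant–Fischer formula, define
$$\widehat M_j=\Big[\sup_{\dim V=j}\ \inf_{w\in V,\ \|w\|=1}s(w)-DL^2\Big]_+,\qquad\widehat r=\#\{j\le L:\widehat M_j>0\}.\tag{3.4}$$

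### 3.3 Asymptotic properties

We begin with a finite-sample guarantee, which assumes nothing about the exposed units.

**Theorem 1.** *Let $N,T\ge2$, let $\mathcal E$ be any set of units, and define $d_i$ from any stationary laws $Q_i$. If the units outside $\mathcal E$ satisfy (2.1), then*
$$P\Big(\widehat M>|\mathcal E|+2\sum_{i\notin\mathcal E}d_i\Big)\le\frac1N .$$

**Theorem 2.** *Let Assumptions 1–3 hold and $T\to\infty$. If $R>0$ satisfies*
$$\liminf\frac{RT}{\log N}>1-2\alpha,\tag{3.5}$$
*then*
$$P(I>R)-o_P(1)\le\widehat M/M\le1+o_P(1).$$
*In particular, $\widehat\alpha\to\alpha$ in probability if $P(I>R)>0$.*

Call $\nu$ *nondegenerate* if $X$ and $F$ are dependent under almost every ergodic component of $\nu$.

**Proposition 1.** *Let Assumptions 1–3 hold, with the $F_t$ i.i.d. and $\nu$ nondegenerate. Then $I>0$ almost surely. Hence $\widehat M/M\to1$ in probability if $T/\log N\to\infty$. For $\alpha>1/2$, it suffices that $T\to\infty$.*

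Since units may depend on the whole path $F$, the $F_t$ can be the innovations of any linear or nonlinear factor process. Consider $X_t=v'f_t+u_t$, with $v$, $u$ and $F$ independent. The ergodic components are obtained by fixing $v$ and an ergodic component of $u$. Thus $\nu$ is nondegenerate whenever $v'f_t$ is nonconstant for almost every $v$. No moments are needed.

We turn to optimality. A statistic $\widetilde M$ is an *honest bound* if $\sup P(\widetilde M>m)\to0$. The supremum runs over all $m$ and all stationary panels in which some $N-m$ units are mutually independent and independent of the other $m$. Theorem 1, with trivial $F$, shows that $\widehat M$ is honest.

The least favourable case is simple. In the *matched panel*, $\mathcal E$ is a uniformly random $M$-set and the units are conditionally independent. Exposed units follow $\nu$. The others are independent of $F$ and have the same marginal law as $X$.

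Let $\iota_t$ be the log density of the law of $X_{1:t}$ given $F$ with respect to its marginal law, evaluated at $X_{1:t}$. Call $\nu$ *information stable* if these densities exist and $\iota_t/t\to I$ in probability. This holds for every finite-valued $X$, and in Examples 1 and 2 below.

**Theorem 3.** *Consider the matched panel with $0<\alpha<1/2$, and suppose the $\iota_t$ exist. In (i) and (ii), let $T\to\infty$ and let $R>0$ satisfy $\limsup RT/\log N<1-2\alpha$.*

*(i) If $\nu$ is information stable, every honest bound satisfies $\widetilde M/M\le P(I\ge R)+o_P(1)$.*

*(ii) If $P(\iota_t>Rt)\le e^{-\kappa t}$ for some $\kappa>0$ and all large $t$, every honest bound satisfies $\widetilde M\le Me^{-\kappa T/2}$ with probability tending to one.*

*(iii) If $M^2Ee^{\iota_T}/N\to0$, the total variation distance between the observed panel and $N$ independent copies of $X_{1:T}$ tends to zero.*

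Suppose that $\nu$ is information stable, $\alpha<1/2$, $T/\log N\to c\in(0,\infty)$ and $P(cI=1-2\alpha)=0$. Theorems 2 and 3 then give the exact limit in the matched panel:
$$\widehat M/M\ \xrightarrow{P}\ P(cI>1-2\alpha).\tag{3.6}$$
No honest bound has a larger limit, even one designed for the given $\nu$.

The case $I=0$ remains. Call $\nu$ *periodic* if $(S^pX,F)$ has law $\nu$ for some $p\ge1$. A seasonal factor with a uniformly random phase, observed in i.i.d. noise, is an example.

**Theorem 4.** *Let Assumption 2 hold with $\nu$ ergodic and $0<\alpha<1/2$. Let the units be conditionally independent given $F$, and let those outside $\mathcal E$ be stationary and independent of $F$.*

*(i) If $\nu$ is periodic, the conclusion of Theorem 3(iii) holds for the matched panel, for every sequence $T$.*

*(ii) If $\nu$ is not periodic, there are lengths $T_N^*$ and an honest bound $\widetilde M$, both depending only on $\nu$, such that $\widetilde M/M\to1$ in probability whenever $T\ge T_N^*$. This holds for all laws of the unexposed units.*

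The last result addresses the question left open by GPYZ.

**Theorem 5.** *Let Assumption 4 hold and $T/\log N\to\infty$. With probability tending to one, $\widehat r=r$ and*
$$(1-o_P(1))\,M_j\le\widehat M_j\le|\mathcal E_j\cup\dots\cup\mathcal E_r|,\qquad j=1,\dots,r.$$
*Hence $\log\widehat M_j/\log N\to\alpha_j$ in probability. If the sets are nested, as in GPYZ, then $\widehat M_j/M_j\to1$ in probability.*

## 4 Examples

Throughout this section, $0<\alpha<1/2$. The positive statements hold under Assumptions 1–3, and the negative ones refer to the matched panel.

### 4.1 Example 1: a Gaussian factor

**Proposition 2.** *Let $X_t=bf_t+u_t$ and $F=f$. Here $b\ne0$, and $f,u$ are independent centred stationary Gaussian processes with continuous positive spectral densities $\phi_f,\phi_u$. Then $\nu$ is information stable and*
$$I=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{b^2\phi_f(\omega)}{\phi_u(\omega)}\Big)d\omega.\tag{4.1}$$
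*Let $T/\log N\to c\in(0,\infty)$.*

*(i) If $cI>1-2\alpha$, then $\widehat M/M\to1$ in probability.*

*(ii) If $cI<1-2\alpha$, there is $\kappa>0$ such that every honest bound is at most $N^{\alpha-\kappa}$ with probability tending to one.*

*(iii) If $2cI<1-2\alpha$, no test of independence has asymptotic power above its size.*

Take $b=1$, unit white noise, and a unit-variance AR(1) factor with coefficient $\rho$. Then
$$I=\tfrac12\log\big(1+\sqrt{1-\rho^2}\big),$$
which decreases in $|\rho|$. When unexposed units may be as persistent as the factor, it is the factor's unpredictability that identifies the exponent.

### 4.2 Example 2: the threshold binds for every procedure

Let $X_t=F_t+U_t\pmod 1$, where the $F_t$ are i.i.d. uniform on $[0,1]$ and the $U_t$ are independently i.i.d. uniform on $[0,e^{-I_0}]$, with $I_0>0$. Then $\iota_t=tI_0$ and $I=I_0$. Above the threshold $TI_0=(1-2\alpha)\log N$, Theorem 2 gives ratio consistency. Below it, Theorem 3(iii) rules out even detection, with $\nu$ known.

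### 4.3 Example 3: a stochastic cycle

Let $F_t=\Theta+\omega t\pmod{2\pi}$ and $X_t=\cos F_t+e_t$. Here $\Theta$ is uniform, $\omega/\pi$ is known and irrational, and the $e_t$ are i.i.d. standard normal.

Let $w_\theta$ be the density of $X_{1:T}$ given $\Theta=\theta$. For $|\theta-\theta'|\le T^{-1/2}$ we have $\int w_\theta^2/w_{\theta'}\le e$. Restricting the mixture over $\theta'$ to this interval and using Jensen's inequality gives $Ee^{\iota_T}\le e\pi\sqrt T$. By Theorem 3(iii), detection is impossible if $T=o(N^{2-4\alpha})$.

Conversely, let $T>t=\lceil N^{2-4\alpha+\epsilon}\rceil$. Add to (3.3) the $t$ sets
$$A_j=\Big\{y:\Big|\frac2t\sum_{s\le t}y_se^{-\mathrm i\omega s}-e^{2\pi\mathrm ij/t}\Big|\le\frac{\log t}{\sqrt t}\Big\},$$
with lag one and cost $\log t+a+1$. The weights $e^{-\ell}$ still sum to less than one, so Theorem 1 is unchanged.

Choose $j$ with $2\pi j/t$ nearest to $\Theta$. A fixed $y$ lies in this set with probability $O(t^{-1/2}\log t)$, while an exposed unit has $\xi_i=1$ with probability tending to one. Inequality (A.2) below gives ratio consistency. The exponent $2-4\alpha$ that appears in GPYZ is thus the exact threshold for this perfectly predictable factor.

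## 5 Conclusions and discussion

Under weak cross-sectional dependence, the exponent can be estimated below $1/2$ without linearity, moments, mixing errors or a persistence gap. For information-stable exposures, the information that a unit carries about the shocks determines the required panel length.

The results have limits. The finite-sample inference is one-sided, and the exposed units are drawn from a fixed law. We have not verified (2.1) for non-Gaussian linear errors of infinite cross-sectional range, which GPYZ allow. Theorem 3(i) concerns honest bounds, so a method that relies on a parametric law may need fewer periods. In Example 1 it can save at most a factor of two. Finally, (3.3) and (3.4) involve large optimizations, and we make no claim about computational efficiency.

## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 1

Fix a rule. Under $Q_i$ the two windows in (3.2) have the same law, so $|E[\xi_i\mid F]|\le2d_i$ for $i\notin\mathcal E$. By Lemma 1(a), except with probability $e^{-\ell}/N$,
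$$\sum_{i\notin\mathcal E}\log(1+\lambda\xi_i)\le2\lambda\sum_{i\notin\mathcal E}d_i+D(\ell+\log N).$$
Each unit in $\mathcal E$ contributes at most $\lambda$ to the sum in (3.3). A union bound over the rules finishes the proof. ∎

### A.2 Proof of Theorem 2

The upper bound follows from Theorem 1 and Assumption 3. We prove the lower bound in three steps.

*Step 1: a general inequality.* Fix a lag and a class of sets whose cost, apart from the term $a$, is $N^{o(1)}$. Let $A(F)$ be chosen measurably from this class. Suppose that for some $0<\kappa<\alpha$,
$$\sup_yP\big(y\in A(F)\big)\le M^2N^{-1-\kappa}.\tag{A.1}$$
Take $\lambda$ within a factor two of $N^{\kappa/2}/M$, so that $\lambda\to0$ and $a=O(\log N)$. By Lemma 1(b), with probability at least $1-1/N$,
$$\widehat M\ge\sum_iE[\xi_i\mid F]-2\lambda\sum_i\xi_i^2-\frac{D(\ell+2\log N)}\lambda .$$
The last term is $o(M)$.

The laws $Q_i$ are nonrandom, so Fubini's theorem and (A.1) give $EQ_i(A(F))\le M^2N^{-1-\kappa}$. Therefore
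$$E\sum_i\xi_i^2\le M+2M^2N^{-\kappa}+2\sum_{i\notin\mathcal E}Ed_i,$$
and the middle term is $o_P(M)$. The unexposed units change the first term by at most $2\sum d_i=o_P(M)$. Writing $\xi$ for (3.2) computed from $X$, we obtain
$$\widehat M/M\ge E[\xi\mid F]-o_P(1).\tag{A.2}$$

*Step 2: the lag.* Fix $\epsilon>0$. Choose $q$ and $R'>R$ such that $G=\{I_q>R'\}$ satisfies $P(G)>P(I>R)-\epsilon$.

Let $\nu^\times$ be the product of the marginals of $\nu$. The event $C_l=\{\iota_l^q>Rl\}$ has $\nu^\times(C_l)\le e^{-Rl}$, and $\nu(G\setminus C_l)\to0$ as $l\to\infty$. Fix $l$ making both smaller than $\epsilon$.

The event $C=C_l$ is a finite disjoint union of rectangles $\{Z_{1:l}=z\}\times\{F\in C^z\}$. By joint stationarity,
$$P\big((S^\tau X,F)\in C\big)=\sum_zP\big(Z_{1:l}=z,\ S^{-\tau}F\in C^z\big).$$
Since $F$ is ergodic, the Cesàro limit in $\tau$ is $\nu^\times(C)$. We can therefore fix $\tau\ge1$ with $P((S^\tau X,F)\in C)<\epsilon$.

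*Step 3: the set.* Take $k\ge l$ and $A_n^0(F)$ from Lemma 3, and put
$$A_n(F)=A_n^0(F)\cap\{y:(y,F)\in C\}.$$
This set is still in $\mathcal A_{nkq}$: subtract a large constant from $g_1$ on the excluded cells.

Let $n=\lfloor(\min(T,\log^2N)-\tau)/k\rfloor$. Then $n\to\infty$, and the cost is $O(\log^4N)$ by (3.1). Condition (A.1) follows from Lemma 3 and (3.5).

By Lemma 2, $P(G\mid F)=P(G)$. Hence $E[\xi\mid F]\ge P(G)-\Delta_n$, where
$$\Delta_n=P\big(G,\ X_{1:nk}\notin A_n(F)\mid F\big)+P\big((S^\tau X,F)\in C\mid F\big).$$
By construction, $\limsup E\Delta_n\le3\epsilon$. Since $\widehat M$ does not depend on $\epsilon$, (A.2) and Markov's inequality prove the theorem. ∎

### A.3 Proof of Proposition 1

Suppose that $G_0=\{I=0\}$ has positive probability, and let $\nu'=\nu(\cdot\mid G_0)$. By Lemma 2, $\nu'$ is stationary and has the same $F$-marginal as $\nu$. Moreover, $\nu'(z\mid F)\le\nu(z\mid F)/\nu(G_0)$ for every quantized string $z$. Write $\mathrm{MI}'$ for mutual information under $\nu'$. Then
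$$\mathrm{MI}'(Z_{1:t};F)\le E'\log\frac{\nu'(Z_{1:t}\mid F)}{\nu(Z_{1:t})}\le E'\iota_t^q-\log\nu(G_0)=o(t).$$
Disjoint blocks of $F$ are independent, so
$$\mathrm{MI}'(Z_{1:nk};F)\ge n\,\mathrm{MI}'(Z_{1:k};F_{1:k}).$$
The information on the right therefore vanishes for all $k$ and $q$, and $\nu'$ is a product law.

The product of an ergodic law and an i.i.d. law is ergodic. Hence the ergodic components of $\nu'$ are products, which contradicts nondegeneracy. The remaining claims follow from Theorem 2 on letting $R\downarrow0$. ∎

### A.4 Proof of Theorem 3

Part (iii) is Lemma 4 applied conditionally on $F$, with $c_0=E[e^{\iota_T}\mid F]$. For (i) and (ii), we construct a stationary panel with fewer exposed units and nearly the same observed law.

*Step 1: quiet and loud paths.* Choose $\theta>0$ so small that, with $a=\lceil\theta T\rceil$ and $t=T+a$,
$$M^2e^{Rt}/N\to0.\tag{A.3}$$
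Fix an integer $K$ and put $B=Ka+T$. Every window of length $T$ in $\{1,\dots,B\}$ lies in one of the $K$ windows $\{ja+1,\dots,ja+t\}$, $0\le j<K$.

Call an exposed path *quiet* if $\iota_t\circ S^{ja}\le Rt$ for all these $j$, and *loud* otherwise.

In case (i), stationarity and the invariance of $I$ give $P(\text{loud},\,I<R)\to0$. Hence $P(\text{loud}\mid F)\le P(I\ge R)+o_P(1)$. Put $M'=\lfloor(P(I\ge R)+\epsilon)M\rfloor$ for a fixed $\epsilon>0$.

In case (ii), the expected number of loud paths is at most $KMe^{-\kappa T}$. Put $M'=\lfloor Me^{-\kappa T/2}\rfloor$.

In both cases, at most $M'$ of the $M$ paths are loud with probability tending to one.

*Step 2: the second panel.* Draw $F$ and $M$ conditionally independent exposed paths. Keep the loud ones, up to $M'$ of them, and complete them to $M'$ rows with independent copies of $X$. Restrict these rows to dates $1,\dots,B$.

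Concatenate independent copies of this array in time, and shift the result by a phase uniform on $\{0,\dots,B-1\}$. Add $N-M'$ independent copies of $X$ and permute the rows uniformly. Given the permutation, this panel is stationary and belongs to the class defining honesty, with $m=M'$. Thus $P(\widetilde M>M')\to0$ in this panel.

*Step 3: comparison.* Except with probability $1/(K\theta)$, the observed dates fall within one copy of the array. Condition on such a phase. Up to an event of vanishing probability, the data are then a window of the matched panel in which each quiet path has been replaced by an independent copy of $X$. Without that replacement, the window has the observed law of the matched panel, by stationarity.

Now condition on $F$, the loud paths and their positions. Let $p=P(\text{quiet}\mid F)$ and let $m$ be the number of quiet paths. If $p=0$ there is nothing to replace. Otherwise the quiet paths are i.i.d. and are placed uniformly among at least $N-M$ rows.

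For any event $A$ in the window, the definition of quietness gives
$$P(A,\ \text{quiet}\mid F)\le e^{Rt}P(A).$$
So Lemma 4 applies with $c_0\le e^{Rt}/p$. Since $E[m^2/p\mid F]\le M^2$, (A.3) shows that the replacement changes the law by $o(1)$ in total variation.

It follows that $\limsup P(\widetilde M>M')\le1/(K\theta)$ in the matched panel. Let $K\to\infty$. ∎

### A.5 Proof of Theorem 4

(i) Let $\nu^{(\tau)}$ be the law of $(S^\tau X,F)$. As in Step 2 of A.2, its Cesàro averages converge to $\nu^\times$ on rectangles. If $\nu$ has period $p$, then
$$\nu^\times=p^{-1}\sum_{\tau<p}\nu^{(\tau)}\ge\nu/p.$$
Hence $\iota_T$ exists and is at most $\log p$, and Theorem 3(iii) applies.

(ii) We use a few observed units in place of the shocks. Fix $\epsilon>0$. By Lemma 5, whose notation we adopt, there is an $m$ for which some $\nu_m^\times$-null set has $\nu_m$-measure above $1-\epsilon$.

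Approximate this set by a finite union $A$ of rectangles depending on finitely many dates, with $\nu_m(A)>1-\epsilon$ and $\nu_m^\times(A)<\epsilon/N$. By stationarity, the dates can be taken to be $1,\dots,t$.

Remove from $A$ the paths $y$ for which $P((y,X^1,\dots,X^m)\in A)>1/N$. By Markov's inequality, $\nu_m(A)>1-2\epsilon$ afterwards. Since $X$ is ergodic, Cesàro averaging gives a lag $\tau$ with $P((S^\tau X,X^1,\dots,X^m)\in A)<\epsilon$. Set $T_N^*=t+\tau$.

For an ordered $m$-tuple $J$ of distinct units, define $\xi_i^J$ by (3.2), using the set $\{y:(y,x_{J,1:t})\in A\}$. With $\lambda=1/\log N$, put
$$\widetilde M=\max_J\frac1\lambda\Big[\sum_{i\notin J}\log(1+\lambda\xi_i^J)-(m+1)\log N\Big]_+ .$$
To check honesty, condition on the rows in $J$ and on the exceptional rows in the definition of honesty. Apply Lemma 1(a), with $D=1$, to the other rows. Then take a union bound over at most $N^m$ tuples.

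For the lower bound, take $J\subset\mathcal E$. Then $E\sum_{i\notin\mathcal E}|\xi_i^J|\le2$, and $E(1-\xi_i^J)\le3\epsilon$ for $i\in\mathcal E\setminus J$. Since $\lambda^{-1}\log(1+\lambda\xi)\ge\xi-\lambda\xi^2$,
$$E(M-\widetilde M)_+\le(3\epsilon+\lambda)M+m+4+(m+1)\log^2N .$$
Let $\epsilon\to0$ so slowly that $m\le\log N$. ∎

### A.6 Proof of Theorem 5

We use the notation of Lemma 6. All $O_P$ and $o_P$ terms below are uniform in units, lags and directions. Put
$$\sigma_i(u)=\big(L+L\beta_i'\Sigma\beta_i+\|u\|^2\big)^{1/2}.$$
By Lemma 6(a) and (b),
$$L+\|x_i^\tau\|^2=(1+o_P(1))\,\sigma_i(u_i^\tau)^2.\tag{A.4}$$

*Step 1: the errors.* Let $\mathcal N$ be an $\eta^2$-net of the unit sphere with at most $(3/\eta^2)^L$ points. Define
$$U_\tau(w)=\#\{i:|w'u_i^\tau|>2\eta\,\sigma_i(u_i^\tau)\}.$$
Given the loadings, the indicators of unit $i$ at lags $0$ and $\tau$ have equal means. Apply Lemma 1(a), with $\lambda=1/2$, to their differences. Since $\log2<2\log(3/2)$, with probability at least $1-1/N$,
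$$U_0(w)\le2U_\tau(w)+3D\log(NL|\mathcal N|)\quad\text{for all }w\in\mathcal N,\ 1\le\tau\le L.\tag{A.5}$$
The last term is $o(DL^2)$.

*Step 2: the upper bound.* Let $j\le r+1$ and $\dim V=j$. Choose a unit vector $w\in V$ orthogonal to the first $j-1$ columns of $\mathbf f^0$, and let $\bar w$ be a nearest point of $\mathcal N$.

All but $O(\eta^{-2})$ units outside $\bigcup_{k\ge j}\mathcal E_k$ have $\sum_{k\ge j}|\beta_{ik}|\le\eta^2$. For these units,
$$|w'x_i^0|\le|\bar w'u_i^0|+O_P(\eta^2)\,\sigma_i(u_i^0).$$
By (A.4), with probability tending to one,
$$N_0(w,3\eta)\le\Big|\bigcup_{k\ge j}\mathcal E_k\Big|+O(\eta^{-2})+U_0(\bar w).$$

By Lemma 6(c), for more than half of the lags and every $i$,
$$|w'x_i^\tau|\ge|\bar w'u_i^\tau|-O_P(\eta^2)\,\sigma_i(u_i^\tau).$$
At those lags $U_\tau(\bar w)\le N_\tau(w,\eta)$, and at one of them $N_\tau(w,\eta)$ is at most the median. With (A.5), this gives
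$$s(w)\le\Big|\bigcup_{k\ge j}\mathcal E_k\Big|+o(DL^2).$$
The upper bound follows, and so does $\widehat M_{r+1}=0$. As $\widehat M_j$ is nonincreasing in $j$, we get $\widehat r\le r$.

*Step 3: the lower bound.* For $j\le r$, let $V$ be spanned by the first $j$ columns of $\mathbf f^0(\mathbf f^{0\prime}\mathbf f^0)^{-1}$. With probability tending to one, every unit vector $w\in V$ has the form $\mathbf f^0a/\sqrt L$ with $\|a\|\le C$. Also, $b=\mathbf f^{0\prime}w/\sqrt L$ has a coordinate $k\le j$ with $|b_k|\ge c>0$.

By Lemma 6(a) and (d), at more than half of the lags every unit has $|w'x_i^\tau|=O_P(\eta^2)\sigma_i(u_i^\tau)$. So the median in $s(w)$ is zero. At lag zero,
$$|w'x_i^0|\ge\sqrt L\,|b'\beta_i|-O_P(\eta^2)\,\sigma_i(u_i^0).$$
Thus $N_0(w,3\eta)$ counts every unit that satisfies both $\sigma_i(u_i^0)\le\sqrt{L/\eta}$ and $|b'\beta_i|>4\sqrt\eta$.

The first condition fails for $o_P(M_k)$ units of $\mathcal E_k$, by tightness of the loadings and Assumption 4(c). The second fails with probability tending to zero, uniformly over $i\in\mathcal E_k$ and $|b_k|\ge c$, because $\beta_{ik}$ is nonatomic and independent of the other loadings. Slabs form a Vapnik–Chervonenkis class, so the number of these failures is $o_P(M_k)$ uniformly in $b$.

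Therefore $\inf_{w}s(w)\ge(1-o_P(1))M_j$. Since $DL^2=o(M_j)$, the proof is complete. ∎

### A.7 Proof of Proposition 2

Write $I_*$ for the right side of (4.1). Szegő's theorem gives $E\iota_t/t\to I_*$. Let $\rho_j$ be the canonical correlations between $X_{1:t}$ and $f_{1:t}$. Then
$$E\iota_t=-\tfrac12\sum_j\log(1-\rho_j^2),\qquad \iota_t-E\iota_t=\tfrac12\sum_j\rho_j\big(z_j^2-\tilde z_j^2\big),$$
with independent standard normal $z_j,\tilde z_j$. Hence, for $|s|\le1$,
$$Ee^{s(\iota_t-E\iota_t)}=\prod_j(1-s^2\rho_j^2)^{-1/2}.$$
Small values of $|s|$ give exponential concentration of $\iota_t/t$ at $I_*$. The value $s=1$ gives $Ee^{\iota_t}=e^{2E\iota_t}$.

It remains to show that $I=I_*$. The pair is ergodic, so each $I_q$ is constant, and $I_q\le I_*$ by data processing. Let $p(\cdot\mid x)$ be the Gaussian density of $f_{1:t}$ given $X_{1:t}=x$. Its precision and regression matrices have norms bounded in $t$. By Gibbs' inequality and Cauchy–Schwarz,
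$$E\iota_t^q\ge E\log\frac{p(f_{1:t}\mid[X_{1:t}]_q)}{p(f_{1:t})}\ge E\iota_t-Ct\,\big(E|X_0-[X_0]_q|^2\big)^{1/2}.$$
So $I_q\to I_*$. The three claims now follow from Theorems 2, 3(ii) and 3(iii). ∎

## Appendix B: Some lemmas

**Lemma 1.** *Let a collection of rows satisfy (2.1). Let $\xi_i\in\{-1,0,1\}$ be a function of row $i$ and $F$, and let $0<\lambda\le1/2$ and $z>0$. Each of the following holds with conditional probability at least $1-e^{-z}$:*

*(a) $\sum_i\log(1+\lambda\xi_i)\le\lambda\sum_iE[\xi_i\mid F]+Dz$;*

*(b) $\sum_i\log(1+\lambda\xi_i)\ge\lambda\sum_iE[\xi_i\mid F]-2\lambda^2\sum_i\xi_i^2-Dz$.*

**Lemma 2.** *The limit $I_q$ in (2.2) exists in $L^1$, is shift invariant, and satisfies $0\le I_q\le I_{q+1}$. Every shift-invariant event of $(X,F)$ is independent of $F$.*

**Lemma 3.** *Given $q$, $l$, $R'>R>0$ and $\epsilon>0$, there are $k\ge l$ and $F$-measurable sets $A_n^0(F)\in\mathcal A_{nkq}$ such that*
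$$\sup_yP\big(y\in A_n^0(F)\big)\le e^{-Rnk},\qquad\limsup_{n\to\infty}P\big(I_q>R',\ X_{1:nk}\notin A_n^0(F)\big)\le\epsilon .$$

**Lemma 4.** *Of $n$ independent rows, let a uniformly random set of $m$ have law $V$ and the rest law $Q$. If $c_0=\int(dV/dQ)^2dQ$, the $\chi^2$ divergence of the resulting law from $Q^{\otimes n}$ is at most $\exp(c_0m^2/n)-1$.*

**Lemma 5.** *Let $\nu$ be ergodic and not periodic. Let $X,X^1,X^2,\dots$ be conditionally i.i.d. exposed paths given $F$. Let $\nu_m$ be the law of $(X,X^1,\dots,X^m)$, and let $\nu_m^\times$ be the product of the laws of $X$ and $(X^1,\dots,X^m)$. The part of $\nu_m$ that is absolutely continuous with respect to $\nu_m^\times$ has mass tending to zero as $m\to\infty$.*

**Lemma 6.** *Let Assumption 4 hold and $T/\log N\to\infty$. Let $\mathbf f^\tau$ be the $L\times r$ matrix with rows $f_{\tau+1}',\dots,f_{\tau+L}'$, and let $u_i^\tau=u_{i,\tau+1:\tau+L}$. Uniformly in $i$, in $0\le\tau,\tau'\le L$ and in unit vectors $w$:*

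*(a) $\|(\mathbf f^{\tau'})'u_i^\tau\|=O_P(\eta^2)\sqrt L\,\|u_i^\tau\|$;*

*(b) $(\mathbf f^\tau)'\mathbf f^\tau/L=\Sigma+o_P(1)$;*

*(c) for each $w$, more than half of the lags $1\le\tau\le L$ satisfy $\|(\mathbf f^\tau)'w\|=O_P(\eta^2)\sqrt L$;*

*(d) more than half of these lags satisfy $\|(\mathbf f^0)'\mathbf f^\tau\|=O_P(\eta^2)L$.*

## Appendix C: Proofs of the lemmas

*Proof of Lemma 1.* By (2.1),
$$E\Big[\prod_i(1+\lambda\xi_i)^{1/D}\,\Big|\,F\Big]\le\exp\Big(\frac\lambda D\sum_iE[\xi_i\mid F]\Big).$$
Markov's inequality gives (a). For (b), apply (a) to $-\xi_i$ and use $\log(1+\lambda\xi)+\log(1-\lambda\xi)\ge-2\lambda^2\xi^2$. ∎

*Proof of Lemma 2.* This is McMillan's argument; see Gray (2011). We have
$$\iota_t^q=\sum_{s=1}^t\varphi_{s-1}\circ S^s,\qquad \varphi_k=\log\frac{P(Z_0\mid Z_{-k:-1},F)}{P(Z_0\mid Z_{-k:-1})}.$$
The conditional information of a finite-valued variable converges in $L^1$ along increasing $\sigma$-fields. So $\varphi_k$ converges in $L^1$, and the ergodic theorem gives an invariant $L^1$ limit for $\iota^q_t/t$.

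The inequalities follow from $Ee^{-\iota_t^q}\le1$ and $Ee^{\iota_t^q-\iota_t^{q+1}}\le1$. Finally, if $G$ is invariant, then $P(G\mid F)$ is an invariant function of the ergodic process $F$, and hence constant. ∎

*Proof of Lemma 3.* Let $H$ denote entropy, fix $\delta>0$, and put $h=\inf_tH(Z_{1:t}\mid F)/t$.

By martingale convergence, there are integers $m,s$ and a finite quantization $Y_t$ of $F_t$ with $H(Z_{1:m}\mid Y_{1-s:m+s})\le m(h+\delta)$. Splitting time into blocks of length $m$ gives
$$H(Z_{1:t}\mid Y_{1:t})-H(Z_{1:t}\mid F)\le\delta t+O(1).\tag{C.1}$$
The sequence $H(Y_{1:t}\mid Z_{1:t})$ is subadditive. We may therefore choose $k\ge l$ such that, for every $t=nk$,
$$nH(Y_{1:k}\mid Z_{1:k})-H(Y_{1:t}\mid Z_{1:t})\le\delta t.\tag{C.2}$$

Let $p$ be the conditional mass function of $Y_{1:k}$ given $Z_{1:k}$, chosen arbitrarily on null cells. Let $p_n$ be its product over $n$ blocks. Abbreviate $Y=Y_{1:t}$ and $Z=Z_{1:t}$, and define
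$$A_n^0(F)=\big\{y:\ p_n(Y\mid[y]_q)\ge e^{Rt}P(Y)\big\}.$$
Taking logarithms shows that this set belongs to $\mathcal A_{nkq}$; any value $-\infty$ can be replaced by a sufficiently negative number. For fixed $y$, the function $p_n(\cdot\mid[y]_q)$ sums to one, so $P(y\in A_n^0(F))\le e^{-Rt}$.

For the second claim, write
$$\log\frac{p_n(Y\mid Z)}{P(Y)}=\iota_t^q-L_1-L_2,\qquad L_1=\log\frac{P(Z\mid F)}{P(Z\mid Y)},\quad L_2=\log\frac{P(Y\mid Z)}{p_n(Y\mid Z)}.$$
The means of $L_1$ and $L_2$ are the left sides of (C.1) and (C.2). Also $Ee^{-L_j}\le1$, so $E|L_j|\le\delta t+O(1)$. By Lemma 2 and Markov's inequality, the required upper limit is at most $2\delta/(R'-R)$. Take $\delta$ small. ∎

*Proof of Lemma 4.* Let $J$ be the overlap of two independent uniform $m$-subsets. Then
$$1+\chi^2=Ec_0^J=\sum_j(c_0-1)^jE\binom Jj\le\sum_j\binom mj\Big(\frac{c_0m}n\Big)^j\le e^{c_0m^2/n}.\qquad∎$$

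*Proof of Lemma 5.* We first show that $\nu\perp\nu^\times$. Both laws are invariant and $\nu$ is ergodic, so otherwise $\nu\ll\nu^\times$. The density is then invariant, and hence $\nu$-almost surely constant. Thus $\nu=\nu^\times(\cdot\mid G)$ for some event $G$.

Each $\nu^{(\tau)}$ is then $\nu^\times$ conditioned on an event of the same positive probability. Since $\nu$ is not periodic, the $\nu^{(\tau)}$ are distinct ergodic laws and so are mutually singular. This would give infinitely many disjoint events of equal positive probability, which is impossible.

It follows that the law of $X$ given $F$ is almost surely singular to its marginal law. By the law of large numbers, that conditional law is a function of $X^1,X^2,\dots$. Hence $\nu_\infty\perp\nu_\infty^\times$.

Let $h_m$ be the density of the absolutely continuous part of $\nu_m$. The convergence theorem for such densities along a filtration gives $h_m\to0$, $\nu^\times_\infty$-almost surely. We must show that $\int h_m\,d\nu_m^\times\to0$.

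Let $\mathcal K$ be the $\sigma$-field generated by the eigenfunctions of the shift on $X$. Since $X$ is ergodic, eigenfunctions $e_\gamma$ of modulus one, one for each eigenvalue $\gamma$, form an orthonormal basis of $L^2(\mathcal K)$. Let $\mathcal B$ be the $\sigma$-field of $(X^1,\dots,X^m)$.

An invariant function of a product system depends on the first coordinate only through its eigenfunctions (Furstenberg, 1981). Since $h_m$ is invariant, it is $\mathcal K\otimes\mathcal B$-measurable.

Let $\Lambda=\{\gamma:E[e_\gamma\mid F]\ne0\}$. The function $E[e_\gamma\mid F]\,\overline{e_\gamma}$ is invariant under $\nu$, and hence constant. So $e_\gamma(X)$ is a function of $F$ for each $\gamma\in\Lambda$. There are two cases.

*Case 1: $\Lambda$ is infinite.* The event $\{e_\gamma(X)\overline{e_\gamma(X^1)}=1\text{ for all }\gamma\in\Lambda\}$ has $\nu_m$-probability one. These products are orthonormal under $\nu_m^\times$, so Bessel's inequality shows that the event is $\nu_m^\times$-null. Thus $h_m=0$.

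*Case 2: $|\Lambda|=p<\infty$.* Every nonnegative $g\in L^2(\mathcal K)$ satisfies
$$E[g\mid F]=\sum_{\gamma\in\Lambda}\langle g,e_\gamma\rangle e_\gamma\le p\,Eg.$$
By conditional independence, $\nu_m\le p\,\nu_m^\times$ on $\mathcal K\otimes\mathcal B$. Hence $h_m\le p$, and bounded convergence finishes the proof. ∎

*Proof of Lemma 6.* (a) Split $\zeta_t$ into its centred truncation at level $\eta^{-2}$ and a remainder. By the fourth-moment condition, the remainder has second moment $O(\eta^4)$.

Condition on the errors. By Young's inequality, the truncated part of the inner product is a weighted sum of independent variables whose squared weights total at most $C\|u_i^\tau\|^2$. Hoeffding's inequality and a union bound over $N(L+1)^2$ choices bound it by
$$O_P\big(\eta^{-2}\sqrt{\log N}\big)\|u_i^\tau\|=O_P(\eta^2)\sqrt L\,\|u_i^\tau\|.$$
The remainder path on dates $1,\dots,2L$ has norm $O_P(\eta^2\sqrt L)$. Cauchy–Schwarz gives the same bound for its contribution.

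(b) Apply the ergodic theorem to the partial sums of $f_tf_t'$ up to time $2L$.

(c) and (d) The factors have summable autocovariances $\Gamma(\cdot)$ and summable fourth cumulants. Hence, in Frobenius norm,
$$E\big\|(\mathbf f^{\tau'})'\mathbf f^\tau/L\big\|^2\le\|\Gamma(\tau-\tau')\|^2+C/L.$$
Setting $\tau'=0$ and summing over $\tau$ shows that more than half of the lags have $\|(\mathbf f^0)'\mathbf f^\tau\|/L=O_P(L^{-1/2})$. Summing over both indices gives
$$\sup_w\sum_\tau\frac{\|(\mathbf f^\tau)'w\|^2}L\le\Big\|\sum_\tau\frac{\mathbf f^\tau(\mathbf f^\tau)'}L\Big\|=O_P(\sqrt L).$$
So for each $w$, more than half of the lags have $\|(\mathbf f^\tau)'w\|/\sqrt L=O_P(L^{-1/4})$. Both claims follow because $L^{-1/4}\le\eta^2$. ∎
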